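# Bregman Strongly Nonexpansive Operators, the Hybrid Method and a Characterization of Superreflexivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the reflexive Banach spaces in which the hybrid projection method converges for all Bregman strongly nonexpansive operators whose asymptotic fixed points are fixed. A real-valued Legendre function with this property exists if and only if the space is superreflexive. In any other reflexive space, and for any real-valued Legendre function, there are a starting point and a single operator for which the hybrid method and the Bregman versions of the Picard, Mann and Halpern iterations all fail. In contrast, every separable reflexive space has an equivalent norm for which the hybrid method converges strongly for all finite families of Bregman *firmly* nonexpansive operators with a common fixed point. We apply this to convex feasibility problems, zeroes of monotone operators and equilibrium problems.

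*2020 Mathematics Subject Classification.* 46B03, 46B20, 47H05, 47H09, 47J25.

*Key words and phrases.* Bregman distance, Bregman strongly nonexpansive operator, finite tree property, hybrid method, Legendre function, superreflexive space.

## 1. Introduction

Throughout this paper $X$ is a real reflexive Banach space with dual $X^*$. Both norms are written $\|\cdot\|$, the duality pairing is written $\langle\xi,x\rangle$, and $\mathbb N=\{0,1,2,\dots\}$. The space $X$ is *superreflexive* if it has an equivalent uniformly convex norm. This is a real restriction: the $\ell_2$-sum of the spaces $\ell_k$, $k\ge2$, is reflexive but not superreflexive.

Bregman distances carry the fixed point theory of projections and resolvents beyond Hilbert space. In this setting Reich and Sabach [20] proved that two algorithms converge strongly to a common fixed point of finitely many Bregman strongly nonexpansive operators. The first is the *hybrid method*, which goes back to Haugazeau [8] (see also [22]) and summarizes its whole past by one half-space. The second is the *shrinking projection method* of [24], which keeps every half-space that it has generated.

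Both theorems are stated for reflexive spaces. However, they require a Legendre function which is bounded, uniformly Fréchet differentiable and totally convex on bounded sets, and only superreflexive spaces carry such functions (*cf.* [4]). Uniformity of this kind is also assumed for the hybrid method in [10, 15] and for Halpern's iteration in [23]; see [13] for a recent survey of the underlying theory. For the shrinking projection method it is dispensable, as Kimura and Takahashi showed [11]. For the hybrid method, Bauschke and Combettes [3] reduced strong convergence, under nonuniform assumptions, to the statement that weak cluster points are solutions. Uniformity is used to verify that statement.

This leaves a basic question. Can a better Legendre function, or a better choice of steps, make the hybrid method work in every reflexive space?

Our main result (Theorem 1) says that no such choice exists in *any* reflexive space that is not superreflexive. For every real-valued Legendre function $f$ on such a space, we construct a point $x_0$ and a Bregman strongly nonexpansive operator $T$ whose only asymptotic fixed point is its fixed point $p$. This operator defeats every iteration in which $\nabla f(x_{n+1})$ is an affine combination of $\nabla f(x_0)$, $\nabla f(x_n)$ and $\nabla f(Tx_n)$: both $\|x_n-Tx_n\|$ and $\|x_n-p\|$ stay bounded away from zero. Hence mere convergence of the hybrid method, with no rate, characterizes superreflexivity among reflexive spaces (Corollary 1). If $f$ is locally uniformly convex, then the hybrid method fails even for a continuous operator.

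The proof leads the iterates along a slowly turning family of lines through $p$. The lines pass through points at which $f$ is almost affine on a segment of fixed length, and we find these points by sampling independent nodes of dyadic trees. Averaging a convex function over a tree is a classical idea [7, 9, 17]. Sequences constrained by successive half-spaces also occur in the games of [6, 18], which characterize the Radon–Nikodým property and, in a uniform version, superreflexivity.

Two positive results mark the limits of Theorem 1. First, the obstruction disappears for Bregman firmly nonexpansive operators. For these, the hybrid method converges in every separable reflexive space after a renorming, with errors that tend to zero in $X^*$ (Theorem 2). Second, storing one more half-space already gives convergence for Bregman strongly nonexpansive operators in some spaces that are not superreflexive (Theorem 3).

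Section 2 collects definitions and auxiliary results. Section 3 contains the nonconvergence theorem, and Section 4 the convergence theorems. Sections 5–7 give applications of Theorem 2, and Section 8 lists two open problems.

## 2. Preliminaries

**2.1. Some facts about Legendre functions.** In this paper a *Legendre function* is a real-valued, continuous, convex and Gâteaux differentiable function $f$ on $X$ such that $\operatorname{dom}\partial f^*=\operatorname{int}\operatorname{dom}f^*$ and $f^*$ is Gâteaux differentiable on this set. Its *Bregman distance* is
$$D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle .$$
The function $D_f(\cdot,x)$ is strictly convex and has bounded sublevel sets [1]. It therefore has a unique minimizer $\operatorname{proj}^f_K(x)$ on each nonempty, closed and convex set $K$. This minimizer $y$ satisfies $\langle\nabla f(x)-\nabla f(y),z-y\rangle\le0$ for all $z\in K$ or, equivalently,
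$$D_f(z,y)+D_f(y,x)\le D_f(z,x)\qquad\forall z\in K.\tag{2.1}$$
In particular,
$$K+\mathbb Rw=K\quad\Longrightarrow\quad\langle\nabla f(x)-\nabla f(y),w\rangle=0.\tag{2.2}$$
Given a starting point $x_0$, we put
$$Q(x)=\{z:\langle\nabla f(x_0)-\nabla f(x),z-x\rangle\le0\}=\{z:D_f(z,x)+D_f(x,x_0)\le D_f(z,x_0)\}.$$
Thus $K\subset Q(x)$ whenever $x=\operatorname{proj}_K^f(x_0)$.

We write $\Delta_f(z,u)=f(z+u)+f(z-u)-2f(z)$. For convex $f$, the function $t\mapsto\Delta_f(z,tu)$ is nonnegative and nondecreasing on $[0,\infty)$. We also have
$$f(a)+f(b)-2f\left(\tfrac{a+b}2\right)=D_f(a,b)-2D_f\left(\tfrac{a+b}2,b\right)\le D_f(a,b).\tag{2.3}$$

The function $f$ is *totally convex at* $x$ if $\inf\{D_f(z,x):\|z-x\|\ge t\}>0$ for all $t>0$. It is *locally uniformly convex* if, for every $x$, the condition $f(x)+f(x_n)-2f((x+x_n)/2)\to0$ implies $x_n\to x$. By (2.3), such a function is totally convex at every point.

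**Proposition 1.** *Every Legendre function is totally convex at some point.*

**Proof.** Reflexive spaces are Asplund spaces [16], so $f^*$ is Fréchet differentiable at some $\xi_0\in\operatorname{int}\operatorname{dom}f^*$. Put $x_0=\nabla f^*(\xi_0)$. The Young–Fenchel inequality gives
$$D_f(z,x_0)\ge\langle\xi,z-x_0\rangle-\left[f^*(\xi_0+\xi)-f^*(\xi_0)-\langle\xi,x_0\rangle\right].$$
Given $t>0$, choose $s>0$ so that the bracket is at most $st/2$ whenever $\|\xi\|=s$. Then $D_f(z,x_0)\ge st/2$ for $\|z-x_0\|\ge t$. □

**2.2. Some facts about Bregman nonexpansive operators.** Let $T:X\to X$ have fixed point set $F(T)$. The set $\hat F(T)$ of *asymptotic fixed points* consists of the weak limits of sequences $\{x_n\}$ with $\|x_n-Tx_n\|\to0$.

Following [19, 20], we call $T$ *Bregman strongly nonexpansive* (BSNE) if $\hat F(T)\neq\varnothing$ and the following hold for each $p\in\hat F(T)$. First, $D_f(p,Tx)\le D_f(p,x)$ for all $x$. Second, $D_f(Tx_n,x_n)\to0$ whenever $\{x_n\}$ is bounded and $D_f(p,x_n)-D_f(p,Tx_n)\to0$.

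We call $T$ *Bregman firmly nonexpansive* (BFNE) if, for all $x,y\in X$,
$$D_f(Tx,Ty)+D_f(Ty,Tx)+D_f(Tx,x)+D_f(Ty,y)\le D_f(Tx,y)+D_f(Ty,x).\tag{2.4}$$
Taking $y=p\in F(T)$, we obtain
$$D_f(p,Tx)+D_f(Tx,x)\le D_f(p,x)\qquad\forall x\in X,\ p\in F(T).\tag{2.5}$$
Every operator which satisfies (2.5) and $F(T)=\hat F(T)\ne\varnothing$ is BSNE.

If $T$ is BFNE, or BSNE with $F(T)=\hat F(T)$, then
$$F(T)=\bigcap_{x\in X}\{z:D_f(z,Tx)\le D_f(z,x)\},$$
as one sees by taking $x=z$. Each set in this intersection is a closed half-space or all of $X$, so $F(T)$ is closed and convex.

**2.3. Some facts about superreflexive spaces.** A *$\tau$-tree of height $h$* is a family $\{x_\sigma\}$, indexed by the sequences of signs of length at most $h$, such that $x_{\sigma\pm}=x_\sigma\pm u_\sigma$ with $\|u_\sigma\|\ge\tau$ whenever $\sigma$ has length less than $h$.

**Proposition 2** (James [9], Enflo [7]). *If a Banach space $Z$ is not superreflexive, then there is $\tau\in(0,1]$ such that the closed unit ball of $Z$ contains $\tau$-trees of every height.*

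The next lemma produces infinitely many almost affine segments. Each of them remains almost affine when it is translated along the centres of its neighbours.

**Lemma 1.** *Let $Z$ be a closed subspace of $X$ which is not superreflexive, and let $\tau$ be as in Proposition 2. Let $g:X\to\mathbb R$ be convex and $1$-Lipschitz, let $Y\subset X$ be compact, and let $R$ and $\eta_k$, $k\in\mathbb N$, be positive. Then there are $a_k,u_k\in Z$ with $\|a_k\|\le1$ and $\tau\le\|u_k\|\le1$ such that*
$$\Delta_g(q+sa_k+ta_l,\ su_k)\le\eta_k\tag{2.6}$$
*whenever $q\in Y$, $s,t\in[0,R]$ and $|k-l|=1$.*

**Proof.** Take a $\tau$-tree of height $h$ in the unit ball of $Z$. Choose a length uniformly from $\{0,\dots,h-1\}$, choose $\sigma$ uniformly among the sequences of that length, and put $(a,u)=(x_\sigma,u_\sigma)$. Fix $q'\in X$ and $s\in[0,R]$, and let $G_i$ be the average of $g(q'+sx_\sigma)$ over the sequences of length $i$. Then
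$$\mathbb E\,\Delta_g(q'+sa,su)=\frac2h\sum_{i<h}(G_{i+1}-G_i)=\frac2h(G_h-G_0)\le\frac{4R}h.$$

Choose the pairs $(a_k,u_k)$ independently in this way, from trees of heights $h_k$. The left-hand side of (2.6) is $4$-Lipschitz in $(q,s,t)$ for the norm $\|q\|+|s|+|t|$. Let $\mathcal N_k$ be a finite $(\eta_k/8)$-net of $Y\times[0,R]^2$. It suffices to obtain the bound $\eta_k/2$ on $\mathcal N_k$.

Condition on $a_l$ and apply Markov's inequality. For a given $k$, the required bound fails with probability at most $16R|\mathcal N_k|/(h_k\eta_k)$. This is at most $2^{-k-2}$ if $h_k$ is large enough. With probability at least $1/2$, the bound then holds for every $k$. □

**2.4. Some facts about squared norms.** If the norm of $X$ is smooth and strictly convex, then $f=\frac12\|\cdot\|^2$ is Legendre [1], and $\nabla f$ is the duality mapping $J$. In this case
$$D_f(a,b)=\tfrac12\|a\|^2-\langle Jb,a\rangle+\tfrac12\|b\|^2\ge\tfrac12\left(\|a\|-\|b\|\right)^2.\tag{2.7}$$
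The norm is *locally uniformly convex* if $f$ is. Such a norm has the *Kadec–Klee property*: $x_n\rightharpoonup x$ and $\|x_n\|\to\|x\|$ imply $x_n\to x$.

Every reflexive space has an equivalent smooth and locally uniformly convex norm (see [25] and [5, Chapters II and VII]). For such a norm, (2.3), (2.7) and the uniform continuity of $f$ on bounded sets give
$$a_n\to a\ \text{ and }\ D_f(a_n,b_n)\to0\quad\Longrightarrow\quad b_n\to a.\tag{2.8}$$

The following lemma is a form of the principle in [3].

**Lemma 2.** *Let the norm be smooth and locally uniformly convex, and let $f=\frac12\|\cdot\|^2$. Let $F$ be nonempty, closed and convex, and suppose that $F\cup\{x_{n+1}\}\subset Q(x_n)$ for all $n\in\mathbb N$. Then $\{x_n\}$ is bounded, $\{D_f(x_n,x_0)\}$ converges, and $D_f(x_{n+1},x_n)\to0$. If some weak subsequential limit of $\{x_n\}$ lies in $F$, then $x_n\to\operatorname{proj}_F^f(x_0)$.*

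**Proof.** Put $u=\operatorname{proj}^f_F(x_0)$. The hypothesis gives
$$D_f(x_{n+1},x_n)+D_f(x_n,x_0)\le D_f(x_{n+1},x_0),\qquad D_f(u,x_n)+D_f(x_n,x_0)\le D_f(u,x_0).$$
These inequalities prove the first three assertions. If $v\in F$ is a weak subsequential limit, then $D_f(u,x_0)\le D_f(v,x_0)\le\lim_nD_f(x_n,x_0)$. Hence $D_f(u,x_n)\to0$, and (2.8) applies. □

We call a norm *admissible* if it is smooth and locally uniformly convex and if, for all bounded sequences,
$$D_f(a_n,b_n)\to0\quad\Longrightarrow\quad a_n-b_n\rightharpoonup0\ \text{ and }\ Ja_n-Jb_n\rightharpoonup0.\tag{2.9}$$
The next construction combines the standard weakly uniformly convex and uniformly Gâteaux smooth renormings (*cf.* [5, Chapter II]).

**Proposition 3.** *Every separable reflexive space has an equivalent admissible norm.*

**Proof.** Let $\|\cdot\|_0$ be an equivalent norm with the Kadec–Klee property. By separability, there are bounded linear operators $V:\ell_2\to X$ with dense range and $U:X\to\ell_2$ with trivial kernel. Put
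$$f_1(x)=\tfrac12\min\{\|y\|_0^2+\|\lambda\|_2^2:\ x=y+V\lambda\},\qquad f(x)=f_1(x)+\tfrac12\|Ux\|_2^2 .$$
Then $f=\frac12\|\cdot\|^2$ for an equivalent norm.

For $h=V\lambda$ we have $\Delta_f(a,th)\le C_ht^2$ for all $a$ and $t$, where $C_h=\|\lambda\|_2^2+\|Uh\|_2^2$. Any two subgradients of $f$ at $a$ therefore agree on the range of $V$, so the norm is smooth. Adding the tangent inequalities at $a$ and at $b$ gives
$$t\langle Ja-Jb,h\rangle\le C_ht^2+D_f(a,b)\qquad\forall t\in\mathbb R.$$
Thus $\langle Ja-Jb,h\rangle^2\le4C_hD_f(a,b)$. We also have $\|U(a-b)\|_2^2\le2D_f(a,b)$. By reflexivity and the properties of $U$ and $V$, these two estimates imply (2.9).

Now suppose that $f(x)+f(x_n)-2f((x+x_n)/2)\to0$. Then $\|x_n\|\to\|x\|$ and $Ux_n\to Ux$. Hence $x_n\rightharpoonup x$ and $f_1(x_n)\to f_1(x)$. Let $x_n=y_n+V\lambda_n$ be optimal decompositions, and pass to any subsequence along which $(y_n,\lambda_n)\rightharpoonup(y,\lambda)$. Then $x=y+V\lambda$, and
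$$\lim_n\left(\|y_n\|_0^2+\|\lambda_n\|_2^2\right)=2f_1(x)\le\|y\|_0^2+\|\lambda\|_2^2.$$
By weak lower semicontinuity, $\|y_n\|_0\to\|y\|_0$ and $\|\lambda_n\|_2\to\|\lambda\|_2$. So both components converge strongly, and it follows that $x_n\to x$. □

## 3. A Nonconvergence Theorem

For operators $T_1,\dots,T_N:X\to X$ with $F:=\bigcap_iF(T_i)\neq\varnothing$ and errors $e_n^i\in X$, the hybrid method of [20] is
$$\begin{cases}
x_0\in X,\\
y_n^i=T_i(x_n+e_n^i),\\
C_n=\bigcap_{i=1}^N\{z\in X:D_f(z,y_n^i)\le D_f(z,x_n+e_n^i)\},\\
x_{n+1}=\operatorname{proj}^f_{C_n\cap Q(x_n)}(x_0),\qquad n\in\mathbb N.
\end{cases}\tag{3.1}$$
Suppose that each $T_i$ is BFNE, or BSNE with $F(T_i)=\hat F(T_i)$. Then $F\subset C_n$, and induction gives $F\subset Q(x_n)$. So the sequence is well defined for every Legendre function.

**Proposition 4** ([20, Theorem 1]). *Let the Legendre function $f$ be bounded, uniformly Fréchet differentiable and totally convex on bounded sets. Then $f$ has the following property.*

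(H) *If $T_1,\dots,T_N$ are BSNE, $F(T_i)=\hat F(T_i)$, $F\ne\varnothing$ and $e_n^i\to0$, then, for each $x_0$, the sequence (3.1) converges strongly to $\operatorname{proj}_F^f(x_0)$.*

We call $\{x_n\}_{n\in\mathbb N}$ a *one-step sequence* for $T$ if
$$\nabla f(x_{n+1})\in\operatorname{aff}\{\nabla f(x_0),\nabla f(x_n),\nabla f(Tx_n)\}\qquad\forall n\in\mathbb N.\tag{3.2}$$
The coefficients are unrestricted and may be chosen with full knowledge of $T$. Examples are the Picard iteration and the iterations
$$\nabla f(x_{n+1})=\alpha_n\nabla f(x_n)+(1-\alpha_n)\nabla f(Tx_n),\qquad \nabla f(x_{n+1})=\alpha_n\nabla f(x_0)+(1-\alpha_n)\nabla f(Tx_n)$$
of Mann and Halpern type.

Another example is the *hybrid sequence* of $T$, that is, (3.1) with $N=1$ and no errors. Indeed, by (2.2), the functional $\nabla f(x_{n+1})-\nabla f(x_0)$ vanishes on the common kernel of $\nabla f(x_n)-\nabla f(x_0)$ and $\nabla f(Tx_n)-\nabla f(x_n)$. It is therefore a linear combination of these two.

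**Theorem 1.** *Let $X$ be reflexive but not superreflexive, and let $f:X\to\mathbb R$ be any Legendre function. Let $x_0$ be a point at which $f$ is totally convex (see Proposition 1). Then there are $p\in X$, $\varepsilon>0$ and $T:X\to X$ with the following properties.*

(i) *$F(T)=\hat F(T)=\{p\}$ and $T$ satisfies (2.5). In particular, $T$ is BSNE.*

(ii) *Every one-step sequence for $T$ which starts at $x_0$ satisfies*
$$\|x_n-Tx_n\|\ge\varepsilon\quad\text{and}\quad\|x_n-p\|\ge\varepsilon\qquad\forall n\in\mathbb N.$$

(iii) *The closed convex hull of the hybrid sequence starting at $x_0$ does not contain $p$.*

(iv) *If $f$ is locally uniformly convex, then there is a continuous operator which satisfies* (i) *and has the same hybrid sequence starting at $x_0$.*

We need one more lemma. It shows that an almost affine segment allows a short projection step to be replaced by a long one.

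**Lemma 3.** *Let $P$ be a line with direction $w$, and let $x\notin P$. Put $z=\operatorname{proj}_P^f(x)$ and $\delta=D_f(z,x)$. Suppose that $0<\kappa\le1$ and that*
$$\operatorname{dist}(x,P)\le\kappa,\quad\|\nabla f(z)-\nabla f(x)\|\le2,\quad\operatorname{dist}(u,\mathbb Rw)\ge2\kappa,\quad\Delta_f(z,u)\le\frac{\delta^2}{16}.$$
*Then there is a closed and convex set $K\supset P$ with $K+\mathbb Rw=K$ such that*
$$\frac\kappa{96}\le\operatorname{dist}\left(\operatorname{proj}_K^f(x),P\right)\le\|u\|.$$

**Proof.** Put $g=D_f(\cdot,x)$, $\rho=\operatorname{dist}(\cdot,P)$ and $\eta=\Delta_f(z,u)=\Delta_g(z,u)$. The functional $\nabla g(z)$ vanishes at $w$ and has norm at most $2$. Hence $\delta-g\le2\rho$ on $X$, and the number
$$\Gamma=\sup\left\{\frac{\delta-g(x')}{\sqrt{\rho(x')}}:\ 0<\rho(x')\le\kappa\right\}$$
is finite. Taking $x'=x$ shows that $\Gamma\ge\delta$.

Fix $x'$ with $0<\rho(x')\le\kappa$ and $G:=\delta-g(x')\ge\frac12\Gamma\sqrt{\rho(x')}$. Then $G^2\ge\delta^2\rho(x')/4\ge\delta^2G/8$, so $G\ge2\eta$.

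Replacing $u$ by $-u$ if necessary, we may assume that $g(z+u)-\delta\le\eta/2$. Put
$$d=\tfrac12(u+x'-z),\qquad K=P+[0,1]d,\qquad y=\operatorname{proj}_K^f(x)=z+\beta w+sd,$$
where $s\in[0,1]$. By minimality and convexity, $2g(y)\le2g(z+d)\le g(z+u)+g(x')$. Consider the point
$$x''=\frac{2y+s(z-u)}{2+s}=z+\frac{2\beta w+s(x'-z)}{2+s}.$$
It satisfies $\rho(x'')=s\rho(x')/(2+s)$. Convexity gives
$$\begin{aligned}(2+s)\left(\delta-g(x'')\right)&\ge G-\left(g(z+u)-\delta\right)-s\left(g(z-u)-\delta\right)\\&=G-(1-s)\left(g(z+u)-\delta\right)-s\eta\ \ge\ \frac G2\ \ge\ \frac\Gamma4\sqrt{\rho(x')}.\end{aligned}$$
In particular, $x''\notin P$, so $\delta-g(x'')\le\Gamma\sqrt{\rho(x'')}$. It follows that $s(2+s)\ge1/16$, and hence $s\ge1/48$.

Finally, $\rho(y)=s\operatorname{dist}(d,\mathbb Rw)$, and $\kappa/2\le\operatorname{dist}(d,\mathbb Rw)\le(\|u\|+\kappa)/2\le\|u\|$. □

**Proof of Theorem 1.** Adding an affine function to $f$ changes neither $D_f$ nor condition (3.2). After a translation we may therefore assume that $x_0=0$ and $f=D_f(\cdot,0)$. Condition (3.2) now says that $\nabla f(x_{n+1})$ lies in the linear span of $\nabla f(x_n)$ and $\nabla f(Tx_n)$.

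Multiplying the norm and $f$ by positive constants, we may also assume that $f$ is $1$-Lipschitz on the open ball of radius $3$ about $0$. By total convexity, we can choose $p\ne0$ so close to $0$ that, with $r:=f(p)/4$,
$$f(z)\le4r\quad\Longrightarrow\quad\|z\|\le1.\tag{3.3}$$
Note that $0<4r\le\|p\|\le1$.

Choose $v,v'$ of norm at most $r/3$ such that $p,v,v'$ are linearly independent. Choose $\varphi,\psi\in X^*$ which take the values $(0,1,0)$ and $(0,0,1)$, respectively, at $(p,v,v')$. The subspace $Z=\ker\varphi\cap\ker\psi$ has finite codimension, so it is not superreflexive. Let $\tau$ be its constant from Proposition 2, and define the positive numbers
$$\mu=\frac12\inf\left\{f(z):\|z\|\ge\min\left\{\frac{\|p\|}2,\frac1{4\|\varphi\|}\right\}\right\},\qquad L=1+\frac1\mu,\qquad\beta_-=\frac rL,\qquad\beta_+=\|\varphi\|,$$
$$s_0=\frac{r\beta_-}6,\qquad\kappa=\frac{s_0\tau}{2(1+L\beta_+)},\qquad\varepsilon=\frac{r\kappa}{400}.$$
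Fix a positive integer $m$ such that
$$\frac2m\le\mu,\qquad\frac{L\beta_+}m\le r,\qquad\frac{8\beta_+}{\mu m}\left(1+\frac1{\beta_-}\right)\le r,\tag{3.4}$$
and put $m_k=2^km$.

The function $g(x)=\inf_y\{f(y)+\|x-y\|\}$ is convex and $1$-Lipschitz, and it equals $f$ on the open ball of radius $3$. We apply Lemma 1 to $g$ with
$$Y=\{q\in\operatorname{span}\{p,v,v'\}:\|q\|\le1+\beta_+\},\qquad R=\beta_+,\qquad\eta_k=\frac1{16m_k^4}.$$
With the resulting vectors $a_k$ and $u_k$, we put
$$b_k=v+(-1)^kv'+\frac r3a_k.$$

Divide each segment $[b_k,b_{k+1}]$ into $m_k$ equal parts, and list the division points in order as $c_0=b_0,c_1,c_2,\dots$. Let $I_k$ be the set of the $m_k$ consecutive indices $j$ for which $[c_j,c_{j+1}]$ is one of the parts of $[b_k,b_{k+1}]$. For $j\in I_k$ put $\delta_j=m_k^{-2}$. Then
$$\|c_j\|\le r,\qquad\langle\varphi,c_j\rangle=1,\qquad\delta_{j+1}\le\delta_j,\qquad\sum_j\delta_j=\frac2m.$$

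Consider a finite sequence of vectors $w_i=c_i-\alpha_ip$, $0\le i\le j$, where $\alpha_i\in\mathbb R$ and $\alpha_0=1$. Let $P_i=p+\mathbb Rw_i$, let $z_i=p+\beta_iw_i$ be the minimizer of $f$ on $P_i$, and put $M_i=f(z_i)$. We call $(w_0,\dots,w_j)$ a *chain* if for each $i<j$ there is $x^{(i)}\in X$ such that
$$\langle\nabla f(x^{(i)}),w_i\rangle=\langle\nabla f(x^{(i)}),w_{i+1}\rangle=0\quad\text{and}\quad D_f(z_i,x^{(i)})\le\delta_i.$$

**Claim 1.** *Every chain satisfies*
$$\mu+\delta_j\le M_j\le2r,\qquad\beta_-\le\beta_j\le\beta_+,\qquad\|w_j\|\le L.$$

Put $x^{(j)}=z_j$ and $\xi_i=\nabla f(x^{(i)})$. For all $i\le j$ we have $\langle\xi_i,w_i\rangle=0$ and $D_f(z_i,x^{(i)})\le\delta_i$. The tangent inequality at $x^{(i)}$ therefore gives
$$f(z)\ge M_i+\langle\xi_i,z-p\rangle-\delta_i\qquad\forall z\in X.\tag{3.5}$$
For $i<j$, the choice $z=z_{i+1}$ yields
$$M_{i+1}-M_i+\delta_i\ge0.\tag{3.6}$$

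The point $p+\beta w_0$ has norm at least $\|p\|/2$ if $|\beta|\le1/4$, because $\|w_0\|\le2\|p\|$. Otherwise its norm is at least $1/(4\|\varphi\|)$, as we see by applying $\varphi$. Hence $M_0\ge2\mu$. Using (3.5) with $z=0$, and then (3.6) and (3.4), we obtain
$$\langle\xi_i,p\rangle\ge M_i-\delta_i\ge\mu\qquad(i\le j).\tag{3.7}$$

Next we show that
$$M_i\le3r\quad\Longrightarrow\quad\|\xi_i\|\le2,\quad\|w_i\|\le L,\quad\beta_-\le|\beta_i|\le\beta_+.\tag{3.8}$$
Indeed, $\|z_i\|\le1$ by (3.3). Applying (3.5) on the unit ball about $z_i$ gives $\|\xi_i\|\le1+\delta_i\le2$. Thus $|\alpha_i|=|\langle\xi_i,c_i\rangle|/\langle\xi_i,p\rangle\le2r/\mu$, and so $\|w_i\|\le L$. The bounds on $\beta_i$ follow from $\beta_i=\langle\varphi,z_i\rangle$ and $|\beta_i|\|w_i\|=\|z_i-p\|\ge f(p)-M_i\ge r$.

It remains to prove that $M_j\le2r$ and $\beta_j>0$. We use induction on $j$. Observe that, on a line through $p$, all points with $f<f(p)$ lie on the same side of $p$. Since $f(p+w_0)=f(c_0)\le r$, this settles the case $j=0$.

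Let $j\ge1$, and suppose that $M_i\le2r$ and $\beta_i>0$ for all $i<j$. Put
$$d_k=b_{k+1}-b_k,\qquad\sigma_i^k=\frac{\langle\xi_i,d_k\rangle}{\langle\xi_i,p\rangle}.$$
Since $\|d_k\|\le2r\le1/2$, we have $|\sigma_i^k|\le1/\mu$ whenever $M_i\le3r$. For $i<j$ with $i\in I_k$, the functional $\xi_i$ vanishes at $w_{i+1}-w_i$. Therefore
$$w_{i+1}-w_i=\frac{d_k-\sigma_i^kp}{m_k}.\tag{3.9}$$
In particular, $\|w_j-w_{j-1}\|\le L/m$, and (3.4) gives
$$f(p+\beta_{j-1}w_j)\le M_{j-1}+\frac{L\beta_+}m\le3r.$$
Hence $\beta_j>0$ and $M_j\le3r$. The conclusions of (3.8) thus hold for all $i\le j$.

We now improve the bound on $M_j$. Let $i<j$ with $i\in I_k$. Apply (3.5) with index $i+1$ at $z=z_i$, and use (3.9) together with $\langle\xi_{i+1},w_{i+1}\rangle=0$. This gives
$$M_{i+1}-M_i-\delta_i\le-\beta_i\langle\xi_{i+1},w_i\rangle=\gamma_i\,\frac{\sigma_{i+1}^k-\sigma_i^k}{m_k},$$
where $\gamma_i=\beta_i\langle\xi_{i+1},p\rangle\in[\beta_-\mu,\,2\beta_+]$. In view of (3.6), it follows that
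$$\frac{M_{i+1}-M_i+\delta_i}{2\beta_+}\le\frac{M_{i+1}-M_i+\delta_i}{\gamma_i}\le\frac{\sigma_{i+1}^k-\sigma_i^k}{m_k}+\frac{2\delta_i}{\beta_-\mu}.$$
The first term on the right telescopes within each $I_k$. Summing over $i<j$ and using (3.4), we get
$$M_j-M_0\le2\beta_+\sum_{k=0}^\infty\frac1{m_k}\left(\frac2\mu+\frac2{\beta_-\mu}\right)\le r.$$
Since $M_0\le r$, Claim 1 is proved.

**Claim 2.** *For every chain there is $u\in X$ such that*
$$\|u\|\le r,\qquad\operatorname{dist}(u,\mathbb Rw_j)\ge2\kappa,\qquad\Delta_f(z_j,u)\le\frac{\delta_j^2}{16}.$$

Write $c_j=\lambda b_k+(1-\lambda)b_l$, where $\lambda\in[1/2,1]$, $|k-l|=1$ and $j\in I_{\min\{k,l\}}$. Then
$$z_j=q+sa_k+ta_l,\qquad s=\frac{\beta_j\lambda r}3,\qquad t=\frac{\beta_j(1-\lambda)r}3,$$
with $q\in\operatorname{span}\{p,v,v'\}$. By Claim 1 and (3.3), we have $s\ge s_0$, $t\ge0$, $s+t\le\beta_+$ and $q\in Y$.

Put $u=s_0u_k$, so that $s_0\tau\le\|u\|\le r$. By (2.6),
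$$\Delta_f(z_j,u)=\Delta_g(z_j,s_0u_k)\le\Delta_g(z_j,su_k)\le\eta_k\le\frac{\delta_j^2}{16}.$$
For any $\beta\in\mathbb R$ we have $|\beta|=|\langle\varphi,u-\beta w_j\rangle|\le\beta_+\|u-\beta w_j\|$. Hence $\|u\|\le(1+L\beta_+)\|u-\beta w_j\|$, which gives $\operatorname{dist}(u,\mathbb Rw_j)\ge2\kappa$. This proves Claim 2.

The iterates will be trapped in the set
$$S=\{x\in X:\ \langle\nabla f(x),w_j\rangle=0\text{ for some chain }(w_0,\dots,w_j)\},$$
which contains $0$.

**Claim 3.** *For each $x\in S$ there is a chain with $\langle\nabla f(x),w_j\rangle=0$ and $D_f(z_j,x)>\delta_j$.*

Suppose not. Put $\xi=\nabla f(x)$ and take a chain with $\langle\xi,w_j\rangle=0$. Then $D_f(z_j,x)\le\delta_j$, so $\langle\xi,p\rangle\ge M_j-\delta_j>0$, as in (3.7). We can therefore prolong the chain by
$$w_{j+1}=c_{j+1}-\frac{\langle\xi,c_{j+1}\rangle}{\langle\xi,p\rangle}\,p,$$
and again $\langle\xi,w_{j+1}\rangle=0$.

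Repeating this step, we obtain a bounded sequence $\{z_j\}$ with $D_f(z_j,x)\to0$. By weak lower semicontinuity and strict convexity, $z_j\rightharpoonup x$. But if $j$ is the first index in $I_k$, then $\langle\psi,z_j\rangle=(-1)^k\beta_j$, where $\beta_j\ge\beta_-$. This contradicts weak convergence and proves Claim 3.

**Claim 4.** *For each $x\in S$ there are a chain and a closed and convex set $K\supset P_j$ such that $y=\operatorname{proj}_K^f(x)$ satisfies*
$$\langle\nabla f(x),w_j\rangle=\langle\nabla f(y),w_j\rangle=0,\qquad\|y\|\le1,\qquad\operatorname{dist}(x,[y,p])\ge\varepsilon.\tag{3.10}$$

Take the chain from Claim 3, and omit the index $j$. The function $D_f(\cdot,x)-f$ is constant on $P$. Hence $z=\operatorname{proj}_P^f(x)$ and $D_f(p,x)\ge f(p)-f(z)\ge2r$. If $\|x-p\|\le1$, then $D_f(p,x)\le2\|x-p\|$. So in all cases $\|x-p\|\ge r$.

If $\operatorname{dist}(x,[z,p])\ge\varepsilon$, we take $K=P$.

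Otherwise $\|x\|\le2$, so both $\nabla f(x)$ and $\nabla f(z)$ have norm at most $1$. Moreover, $\operatorname{dist}(x,P)<\varepsilon\le\kappa$. By Claims 2 and 3, Lemma 3 applies. It gives a set $K$ with $\kappa/96\le\operatorname{dist}(y,P)\le r$, and (2.2) shows that $\langle\nabla f(y),w\rangle=0$. Since $D_f(y,x)\le D_f(z,x)$, we have
$$f(y)-f(z)\le\langle\nabla f(x),y-z\rangle\le\operatorname{dist}(y,P)\le r.$$
Thus $\|y\|\le1$ by (3.3).

Suppose that $\|x-p-t(y-p)\|<\varepsilon$ for some $t\in[0,1]$. Comparing distances to $P$ gives $t\kappa/96\le2\varepsilon$. Then $\|x-p\|\le\varepsilon+2t\le385\varepsilon/\kappa<r$, a contradiction. This proves Claim 4.

For each $x\in S$ we fix a chain and a set $K$ as in Claim 4, and put $Tx=y$. For $x\notin S$ we put $Tx=p$.

**Claim 5.** *The operator $T$ satisfies* (i), (ii) *and* (iii).

By (3.10), $p\notin S$ and $\|x-Tx\|\ge\varepsilon$ on $S$. If $\|x_n-Tx_n\|\to0$, then eventually $x_n\notin S$, and so $x_n\to p$. Thus $F(T)=\hat F(T)=\{p\}$. Each $Tx$ is the Bregman projection of $x$ onto a set containing $p$, so (2.5) follows from (2.1). This proves (i).

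If $x_n\in S$, then $\nabla f(x_n)$ and $\nabla f(Tx_n)$ vanish at the last vector of the chain attached to $x_n$. So does each of their linear combinations. Hence every one-step sequence starting at $0$ remains in $S$, and (ii) follows from (3.10).

For the hybrid sequence, the set $C_n\cap Q(x_n)$ contains $p$ and is invariant under translations along the same vector $w_j$. It therefore contains $P_j$, and
$$f(x_{n+1})\le M_j\le2r<f(p).\tag{3.11}$$
The set $\{f\le2r\}$ is closed and convex, so (iii) holds.

**Claim 6.** *Assertion* (iv) *holds.*

Let $\{x_n\}$ be the hybrid sequence, and put $y_n=Tx_n$. All these points lie in the unit ball. Since $x_{n+1}\in C_n\cap Q(x_n)$, it follows from (3.11) that
$$D_f(x_{n+1},y_n)\le D_f(x_{n+1},x_n)\le f(x_{n+1})-f(x_n)\to0.$$
As $x_n\notin C_n$, the values $f(x_n)$ increase strictly, so the points $x_n$ are distinct.

Suppose that $x_{n_k}\to\bar x$. By (2.3), the Lipschitz property and local uniform convexity, we get first $x_{n_k+1}\to\bar x$ and then $y_{n_k}\to\bar x$. This contradicts (ii). Thus $\{x_n\}$ has no convergent subsequence. We can therefore choose radii $\rho_n\in(0,\varepsilon/2)$, tending to zero, such that the closed balls $B(x_n,\rho_n)$ are disjoint and form a locally finite family. Define
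$$H(x)=p+\sum_n\max\left\{0,1-\frac{\|x-x_n\|}{\rho_n}\right\}(y_n-p),\qquad\tilde Tx=\operatorname{proj}^f_{[H(x),p]}(x).$$

The mapping $H$ is continuous. The function $D_f$ is jointly continuous, because $\nabla f$ is locally bounded and norm-to-weak continuous [16]. Compactness of $[0,1]$ and uniqueness of the minimizer now show that $\tilde T$ is continuous.

The segment $[y_n,p]$ lies in the set $K$ attached to $x_n$, so $\tilde Tx_n=y_n$. By (3.10), we have $\|x-\tilde Tx\|\ge\varepsilon/2$ on the balls, while $\tilde Tx=p$ outside them. Hence $\tilde T$ satisfies (i), exactly as in Claim 5.

The proof of Theorem 1 is complete. □

**Corollary 1.** *For a reflexive Banach space $X$, the following statements are equivalent.*

(a) *$X$ is superreflexive.*

(b) *Some Legendre function $f:X\to\mathbb R$ has property* (H).

(c) *There is a Legendre function $f:X\to\mathbb R$ such that, for every $x_0$ and every $T$ which satisfies (2.5) and $F(T)=\hat F(T)=\{p\}$, some one-step sequence starting at $x_0$ converges strongly to $p$.*

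**Proof.** A superreflexive space has an equivalent norm which is uniformly convex and uniformly smooth [5, Chapter IV]. Proposition 4 applies to half the square of this norm, so (a) implies (b). The hybrid sequence is a one-step sequence, so (b) implies (c). Proposition 1 and Theorem 1 show that (c) implies (a). □

## 4. Two Strong Convergence Theorems

The operator in Theorem 1 satisfies inequality (2.4) when $y$ is its fixed point. If (2.4) holds for all pairs of points, then superreflexivity is no longer needed. Since $J$ need not be uniformly continuous on bounded sets, we measure the errors in $X^*$.

**Theorem 2.** *Let $X$ be a reflexive space with an admissible norm; by Proposition 3, every separable reflexive space can be so renormed. Let $f=\frac12\|\cdot\|^2$, and let $T_1,\dots,T_N:X\to X$ be BFNE operators with $F=\bigcap_iF(T_i)\ne\varnothing$. Suppose that $\{x_n\}$ satisfies (3.1) and that*
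$$\|J(x_n+e_n^i)-Jx_n\|\to0,\qquad i=1,\dots,N.\tag{4.1}$$
*Then $\{x_n\}$ converges strongly to $\operatorname{proj}_F^f(x_0)$.*

**Proof.** By Lemma 2, the sequence is bounded and $D_f(x_{n+1},x_n)\to0$. By the same lemma, it suffices to show that a weak subsequential limit $v$ belongs to $F$.

Fix $i$, and write $T=T_i$, $z_n=x_n+e_n^i$ and $y_n=Tz_n$. Since $J$ preserves norms, (4.1) and (2.7) give $D_f(x_{n+1},z_n)\to0$. As $x_{n+1}\in C_n$, we also have $D_f(x_{n+1},y_n)\to0$. By (2.7) and (2.9), all these sequences are bounded, and
$$y_n-x_n\rightharpoonup0,\qquad Jy_n-Jz_n\rightharpoonup0,\qquad\|y_n\|-\|z_n\|\to0.$$

Following an argument used for nonspreading mappings in [12], we discard two nonnegative terms of (2.4) to obtain
$$D_f(y_n,Tv)-D_f(y_n,v)\le D_f(Tv,z_n)-D_f(Tv,y_n).$$
After expansion, this reads
$$D_f(v,Tv)+\langle Jv-JTv,y_n-v\rangle\le\tfrac12\left(\|z_n\|^2-\|y_n\|^2\right)+\langle Jy_n-Jz_n,Tv\rangle.$$
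Passing to the limit along the subsequence, we get $D_f(v,Tv)\le0$. Hence $Tv=v$. □

Theorems 1 and 2 may apply to the same function. Let $X$ be separable and not superreflexive, and give it an admissible norm. Then, from every starting point, the hybrid sequence converges to a fixed point for all BFNE operators which have one. Yet it fails to do so for some continuous BSNE operator with $F(T)=\hat F(T)$.

Our second theorem shows that the restriction on memory in (3.2) is sharp. We consider (3.1) without errors and store one additional half-space $Q(x_{\nu_n})$:
$$\begin{cases}
x_0\in X,\quad\nu_0=0,\\
C_n=\bigcap_{i=1}^N\{z\in X:D_f(z,T_ix_n)\le D_f(z,x_n)\},\\
x_{n+1}=\operatorname{proj}^f_{C_n\cap Q(x_n)\cap Q(x_{\nu_n})}(x_0),\\
r_n=\max_i\|x_n-T_ix_n\|,\\
\nu_{n+1}=n+1\ \text{ if }r_n^2\le18D_f(x_{n+1},x_{\nu_n}),\qquad\nu_{n+1}=\nu_n\ \text{ otherwise}.
\end{cases}\tag{4.2}$$

**Theorem 3.** *Let $X$ be the $\ell_2$-sum of a sequence of smooth and uniformly convex Banach spaces $X_k$, and let $f=\frac12\|\cdot\|^2$. Let $T_1,\dots,T_N:X\to X$ be BSNE operators with $F(T_i)=\hat F(T_i)$ and $F=\bigcap_iF(T_i)\neq\varnothing$. Then, for each $x_0$, the sequence (4.2) converges strongly to $\operatorname{proj}_F^f(x_0)$.*

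The choice $X_k=\ell_k$, $k\ge2$, gives a space that is not superreflexive.

**Proof.** The space $X$ is reflexive, smooth and locally uniformly convex [14]. Induction gives $F\subset Q(x_n)$, so the sequence is well defined and Lemma 2 applies. It suffices to show that $\liminf_nr_n=0$, because then some weak subsequential limit lies in $\bigcap_i\hat F(T_i)=F$.

Suppose first that $\nu_n\to\infty$. Then
$$D_f(x_{n+1},x_{\nu_n})\le D_f(x_{n+1},x_0)-D_f(x_{\nu_n},x_0)\to0.$$
Hence $r_n\to0$ along the indices at which $\nu_n$ changes.

Otherwise $\nu_n=\nu$ for all large $n$. Let $R_k$ be the projection which sets the first $k$ coordinates to zero. The distance $D_f$ is the sum of the Bregman distances in the coordinates, so (2.7) gives
$$\left(\|R_ka\|-\|R_kb\|\right)^2\le2D_f(a,b).$$
We also have $D_f(x_{n+1},T_ix_n)\le D_f(x_{n+1},x_n)\to0$. By (2.3) and uniform convexity, each fixed coordinate of $x_n-T_ix_n$ tends to zero. For fixed $k$ we therefore obtain
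$$\begin{aligned}r_n&\le2\|R_kx_{n+1}\|+o(1)\\&\le2\|R_kx_\nu\|+2\sqrt{2D_f(x_{n+1},x_\nu)}+o(1)\\&\le2\|R_kx_\nu\|+\tfrac23r_n+o(1).\end{aligned}$$
Thus $\limsup_nr_n\le6\|R_kx_\nu\|$, and the right-hand side tends to zero as $k\to\infty$. □

**Remark 1.** If all half-spaces are kept, then every reflexive space is covered. This is essentially due to Kimura and Takahashi [11]; we recall the argument in order to include errors.

Let the norm be smooth and locally uniformly convex, let $f=\frac12\|\cdot\|^2$, let the $T_i$ be as in (H), and let $e_n^i\to0$. In (3.1), replace $C_n\cap Q(x_n)$ by $C_0\cap\dots\cap C_n$. All weak subsequential limits lie in $C=\bigcap_nC_n$, so Lemma 2 gives $x_n\to u=\operatorname{proj}_C^f(x_0)$. Then
$$D_f(x_{n+1},y_n^i)\le D_f(x_{n+1},x_n+e_n^i)\to0,$$
and (2.8) gives $y_n^i\to u$. Hence $u\in F\subset C$, and $u=\operatorname{proj}_F^f(x_0)$.

The two algorithms of [20] thus have different ranges. With a suitable Legendre function, the second works in every reflexive space, whereas the first works exactly in the superreflexive ones.

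## 5. Convex Feasibility Problems

In Sections 5–7, $X$ is any separable reflexive space, equipped with an admissible norm, and $f=\frac12\|\cdot\|^2$. The errors are assumed to satisfy (4.1). The three corollaries below are the counterparts, in this generality, of Corollaries 1, 3 and 5 of [20].

Adding two instances of (2.1) shows that $\operatorname{proj}_K^f$ satisfies (2.4). Its fixed point set is $K$, so Theorem 2 has the following consequence.

**Corollary 2.** *Let $K_1,\dots,K_N$ be closed and convex subsets of $X$ with nonempty intersection $K$. Then the sequence (3.1) with $T_i=\operatorname{proj}_{K_i}^f$ converges strongly to $\operatorname{proj}_K^f(x_0)$.*

## 6. Zeroes of Maximal Monotone Operators

Let $A:X\to2^{X^*}$ be maximal monotone. Since $X$ is reflexive, smooth and strictly convex, the resolvent $\operatorname{Res}_A^f=(J+A)^{-1}\circ J$ is single-valued and defined on all of $X$ [21]. It is BFNE, and its fixed point set is $A^{-1}(0)$ [2].

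**Corollary 3.** *Let $A_1,\dots,A_N:X\to2^{X^*}$ be maximal monotone operators whose set $Z$ of common zeroes is nonempty. Then the sequence (3.1) with $T_i=\operatorname{Res}_{A_i}^f$ converges strongly to $\operatorname{proj}_Z^f(x_0)$.*

## 7. Equilibrium Problems

Let $K\subset X$ be nonempty, closed and convex. We call $g:K\times K\to\mathbb R$ an *equilibrium bifunction* if each $g(x,\cdot)$ is convex and lower semicontinuous and, for all $x,y,z\in K$,
$$g(x,x)=0,\qquad g(x,y)+g(y,x)\le0,\qquad\limsup_{t\downarrow0}g(tz+(1-t)x,y)\le g(x,y).$$
By [20, Lemmas 1 and 2], for each $x\in X$ there is a unique $z=\operatorname{Res}_g^f(x)\in K$ such that
$$g(z,y)+\langle Jz-Jx,y-z\rangle\ge0\qquad\forall y\in K.$$
The operator $\operatorname{Res}_g^f$ is BFNE, and its fixed point set is $EP(g)=\{z\in K:g(z,y)\ge0\ \forall y\in K\}$.

**Corollary 4.** *Let $g_1,\dots,g_N$ be equilibrium bifunctions with $E=\bigcap_iEP(g_i)\ne\varnothing$. Then the sequence (3.1) with $T_i=\operatorname{Res}_{g_i}^f$ converges strongly to $\operatorname{proj}_E^f(x_0)$.*

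The norm does not depend on the data. Operators of the three kinds in Sections 5–7 may therefore be combined in one family, provided that the problems have a common solution.

## 8. Open Problems

Two questions remain open.

1. Does the conclusion of Theorem 2 hold, for a suitable Legendre function, in every nonseparable reflexive space?

2. In which reflexive spaces does a fixed number of stored half-spaces suffice for all BSNE operators with $F(T)=\hat F(T)$? By Corollary 1, the single half-space of the hybrid method suffices exactly in the superreflexive spaces. By Theorem 3, two half-spaces suffice in some other spaces. We do not know whether any fixed number suffices in all reflexive spaces.
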